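# Randomly Coloring Triangle-Free Graphs of Large Degree: A Threshold at the Least Eigenvalue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We locate a computational threshold for sampling $k$-colorings in terms of the least adjacency eigenvalue. It can lie far below the maximum degree.

Let $G$ be a triangle-free graph on $n$ vertices with maximum degree at most $\Delta$ and least eigenvalue at least $-\rho$. Let $k\le 2\Delta$ and $L=ke^{-\Delta/k}$. We prove that if $L\ge(1+\epsilon)\rho$ and $L\ge C(\epsilon)\sqrt\Delta\log n$, then $O_\epsilon(n^2\log n)$ steps of Glauber dynamics, with vertices added one at a time, produce a coloring within distance $1/n$ of uniform. If also $G$ has girth at least five, $k\ge\epsilon\Delta$ and $\Delta=\Omega_\epsilon(\log^2n)$, then the ordinary Glauber dynamics does the same from every start that leaves $\epsilon\Delta$ colors available at each vertex.

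We also prove a matching hardness result. When $\rho=\Delta^{1-\gamma}$ for a fixed $0<\gamma<1/2$, and $\Delta\ge n^{1/12}$, sampling takes polynomial time for $k=c\Delta/\ln\Delta$ with $c>1/\gamma$. It is NP-hard with $c<1/\gamma$, even at girth five.

**Keywords.** Glauber dynamics, graph coloring, local uniformity, least eigenvalue, computational threshold.

## 1. INTRODUCTION

How many colors are needed before a random proper coloring of a graph can be generated efficiently? The standard algorithm is the heat-bath Glauber dynamics. Each step picks a uniformly random vertex and gives it a uniformly random *available* color, meaning one that appears on none of its neighbors. Distances between distributions will always be total variation distances.

For general graphs of maximum degree $\Delta$ the question is now well understood. Jerrum [17] proved rapid mixing for $k>2\Delta$. Optimal mixing was recently proved for $k\ge(1+\epsilon)\Delta$ at large degree [23], and Mizgerd [18] proved polynomial mixing for all $k\ge\Delta+2$. In the other direction, Galanis, Štefankovič and Vigoda [10] showed that approximate counting is NP-hard for even $k<\Delta$, even on triangle-free graphs.

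Triangle-free graphs nevertheless have colorings with only $(1+o(1))\Delta/\ln\Delta$ colors [19], and in some cases one can sample with far fewer than $\Delta$. Hayes, Vera and Vigoda [14] treat graphs whose *largest* eigenvalue is polynomially smaller than $\Delta$, a condition that excludes regular graphs. Galanis and Zhang [11] sample colorings of $G(n,d/n)$ with $(1+o(1))d/\ln d$ colors. We ask for a checkable property of an individual graph that separates the easy instances below $\Delta$ from the hard ones.

Our starting point is the work of Dyer and Frieze [8] and Hayes [13] on *local uniformity*. At girth five and large degree, Hayes showed that after a short burn-in every vertex has at least about
$$L:=ke^{-\Delta/k}$$
available colors. He deduced rapid mixing when $L$ exceeds $\Delta$ by a constant factor, that is, when $k>1.763\ldots\Delta$. We show that $L$ should be compared with the least eigenvalue instead.

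### Main Contributions

In Theorems 1 and 2, $G$ has $n\ge2$ vertices, maximum degree at most $\Delta\le n$, and least adjacency eigenvalue at least $-\rho$. We assume $k\le2\Delta$, since larger $k$ is covered by [17].

**THEOREM 1.** *For every $\epsilon\in(0,1)$ there exists $C$ with the following property. Let $G$ be triangle-free, let $\delta\in(0,1)$, and suppose that*
$$L\ge C\sqrt\Delta\,\ln(n/\delta),\tag{1}$$
$$L\ge(1+\epsilon)\rho.\tag{2}$$

1. *A $k$-coloring within distance $\delta$ of uniform can be generated with $O(\epsilon^{-1}n^2\ln(n/\delta))$ single-vertex updates.*
2. *The number of $k$-colorings can be estimated to relative error $\delta$, with probability $3/4$, in time polynomial in $n$ and $1/\delta$.*
3. *From all but a $\delta$ fraction of the proper colorings, Glauber dynamics is within distance $\delta$ of uniform after $O(\epsilon^{-1}n(n\ln k+\ln(1/\delta)))$ steps.*

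Some restriction on the start is needed, since for $k\le\Delta+1$ a coloring may admit no move at all. At girth five and $k=\Omega(\Delta)$, an explicit restriction suffices. The start need not be proper; it may, for example, be monochromatic when $k\ge\epsilon\Delta+1$.

**THEOREM 2.** *For every $\epsilon\in(0,1)$ there exists $C$ with the following property. Suppose that $G$ has girth at least five, $\Delta\ge C\ln^2n$, $k\ge\epsilon\Delta$, and (2) holds. Start Glauber dynamics from any assignment of colors that leaves at least $\epsilon\Delta$ colors available at every vertex. After $\lceil Cn^2\ln n\rceil$ steps it is within distance $1/n$ of a uniform proper coloring.*

If the selected vertex ever has no available color, we halt the run and count it as an error.

Condition (2) cannot be substantially weakened.

**THEOREM 3.** *Fix $0<\gamma<1/2$ and $\beta>\gamma$. Consider inputs $(G,\Delta)$ where $n^{1/12}\le\Delta\le n$ and $G$ has girth at least five, maximum degree at most $\Delta$, and least eigenvalue at least $-\Delta^{1-\gamma}$. Put $k=\lceil\Delta/(\beta\ln\Delta)\rceil$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $k$-colorings of these graphs within distance $1/2$. Nor does any estimate their number within a factor $\exp(n^{0.9})$.*

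If $\beta<\gamma$, then $L\ge\Delta^{1-\beta}/(\beta\ln\Delta)$, so (1) and (2) hold for large $n$ with $\delta=1/n$. The two results therefore meet.

**COROLLARY 4.** *Fix $0<\gamma<1/2$. For triangle-free graphs with $n^{1/12}\le\Delta\le n$ and $\rho=\Delta^{1-\gamma}$, the computational threshold for sampling colorings within distance $1/n$ is*
$$k=(1+o(1))\,\frac{\Delta}{\ln(\Delta/\rho)},$$
*assuming $\mathrm{NP}\ne\mathrm{RP}$.*

With the trivial choice $\rho=\Delta$, condition (2) is the condition of [13]. It allows some $k<\Delta$ once $\rho$ is a constant factor below $\Delta/e$. If $\rho=O(\sqrt\Delta)$ and $\Delta=(\ln n)^{\omega(1)}$, as for Alon's explicit triangle-free graphs [2], then $(2+o(1))\Delta/\ln\Delta$ colors suffice. Letting $\gamma$ approach $1/2$ in Theorem 3 shows that the factor 2, which is absent for random graphs [11], is forced if one knows only that $\rho\le\Delta^{1/2+\epsilon}$.

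We do not obtain $O(n\log n)$ mixing, and (1) excludes constant degree. We also do not settle the conjecture of [13] that $O(n)$ burn-in steps suffice on all triangle-free graphs.

### Overview

Call a coloring *good* if every vertex has nearly $L$ available colors. We study the dynamics killed when it leaves the good colorings.

A Bochner inequality shows that each eigenvalue of the killed generator is either extremely small or at least a constant. This does not yet give mixing. The good colorings could split into several metastable clusters, each contributing one small eigenvalue. We exclude this by deleting vertices one at a time. A deletion increases the second eigenvalue by at most a polynomial factor, which is too little to cross the forbidden interval. Two small eigenvalues would therefore survive down to a single vertex, where there is only one.

The Bochner method for particle systems goes back to [4]. The least eigenvalue was used for the hard-core model in [6], and then through a Bochner inequality in [12]. Schiller [20] applies such inequalities to colorings of $G(n,d/n)$ in the uniqueness regime. Lemma 9 below is of this type, and we claim no novelty for its idea.

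Lemma 10 is a discrete Agmon estimate [1]. Propagating a gap along an interpolation is familiar from [5], and combining stationary local uniformity with annealing is due to Hayes and Vigoda [15]. Lemma 7 follows the counting arguments of [3, 16], and Lemma 8 adapts the posterior analysis of [13]. A spectral hardness threshold for Ising models appears in [9].

The new ingredients are the use of the killed spectrum to pass from local uniformity to global mixing, and the reduction behind Theorem 3.

### Organization of the Paper

Section 2 states the main lemmas, and Section 3 deduces Theorems 1 and 2. Section 4 establishes local uniformity. Section 5 proves the three spectral lemmas. Section 6 proves Theorem 3.

## 2. MAIN TECHNICAL LEMMAS

**NOTATION 5.** Until Section 6, $G$ is triangle-free and (1) holds with $C=C(\epsilon)$ sufficiently large. Then $\Delta$ and $n$ are large, $\Delta/k\le\ln(2\Delta)$, and $\sqrt\Delta\ge(C/2)\ln(n/\delta)$. Put
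$$\theta=\epsilon/20,\qquad \ell=(1-4\theta)L,\qquad \eta=(\epsilon\delta/n)^{30}.$$
The *list* of $v$ in a coloring $\sigma$ is its set of available colors, and $\ell_v=\ell_v(\sigma)$ is its size. The neighborhood of $v$ is $\Gamma(v)$.

We work with all induced subgraphs $G'$ of $G$, keeping $n,\Delta,k,\rho$ fixed. By interlacing, $G'$ inherits the eigenvalue bound. Let $Z(G')$ be its number of proper colorings and $\mu$ the uniform distribution on them. Norms and inner products are in $L^2(\mu)$ unless stated otherwise.

Let $P_v$ be conditional expectation given all colors except that of $v$. Put $D_v=I-P_v$ and $H=\sum_vD_v$. Glauber dynamics on $G'$ has transition matrix $I-H/n$, with idle steps if $G'\ne G$. Its Dirichlet form is
$$\mathcal E(f)=\langle f,Hf\rangle=\sum_v\|D_vf\|^2=\frac1{Z(G')}\sum_{\{\sigma,\sigma'\}}\frac{(f(\sigma)-f(\sigma'))^2}{\ell_v(\sigma)}.\tag{3}$$
The last sum is over pairs of proper colorings that differ at a single vertex $v$.

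**DEFINITION 6.** A proper coloring is *good* if $\ell_v\ge\ell$ for all $v$. The *Dirichlet eigenvalues* $\lambda_1(G')\le\lambda_2(G')\le\cdots$ are the eigenvalues of the principal submatrix of $H$ on the good colorings. Eigenfunctions are extended by zero. We set $\lambda_2=\infty$ if there are fewer than two good colorings.

The first two lemmas give local uniformity, at equilibrium and along the dynamics.

**LEMMA 7.** *Let $v$ have degree $d$ in $G'$. Then*
$$Z(G')\ge k\,e^{-d/k-\Delta^{-1/9}}\,Z(G'-v).$$
*Moreover, $v$ has fewer than $(1-\theta)L$ available colors with probability at most $\eta$. This holds for a uniform coloring of $G'-v$ and for a uniform coloring of $G'$. Condition (2) is not needed.*

**LEMMA 8.** *Under the hypotheses of Theorem 2 there is $T=T(\epsilon)$ such that, with probability at least $1-n^{-2}$, the run does not halt within $n^4$ steps and all lists have size at least $(1-\theta)L$ at all times in $[Tn,n^4]$.*

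The remaining three concern the spectrum.

**LEMMA 9.** *Assume (2). If $f$ is supported on good colorings, then $\|Hf\|^2\ge(\epsilon/4)\mathcal E(f)$.*

**LEMMA 10.** *Let $f$ be a Dirichlet eigenfunction with $\|f\|=1$ and eigenvalue at most $1/2$. Then $\|f\,\mathbf 1\{\ell_v\le\ell+1\}\|^2\le\eta$ for every vertex $v$.*

**LEMMA 11.** *If $G'$ has at least two vertices and $\lambda_2(G')\le1/2$, then $\lambda_2(G'-v)\le12nk^2\lambda_2(G')$ for every vertex $v$.*

## 3. PROOFS OF THEOREMS 1 AND 2

Both theorems follow from the next result, which says that the dynamics mixes provided it stays locally uniform.

**THEOREM 12.** *Assume (1) and (2). Every nonempty induced subgraph satisfies $\lambda_2(G')\ge\epsilon/8$. If $X_0$ has density $f_0$ with respect to $\mu$, then the distance from $X_t$ to $\mu$ is at most*
$$\Pr(X_s\text{ is not good for some }s\le t)+\|f_0\|e^{-\epsilon t/8n}+\eta^{1/3}.$$

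**PROOF.** Let $f$ be a unit Dirichlet eigenfunction with eigenvalue $\lambda<\epsilon/8$. On good colorings, $Hf=\lambda f$. At any other coloring, $Hf=-\sum_vP_vf$. This involves $f$ only at colorings with some list of size at most $\ell+1$, because a move changes each list size by at most one.

Lemma 10 therefore gives $\|Hf\|^2\le\lambda^2+n^3\eta$. By Lemma 9, $\epsilon\lambda/4\le\lambda^2+n^3\eta$. Hence
$$\lambda<\epsilon/8\quad\Longrightarrow\quad\lambda\le8n^3\eta/\epsilon.$$

Suppose that $\lambda_2(G')<\epsilon/8$. Lemma 11 and $k\le2n$ give $\lambda_2(G'-v)\le384n^6\eta/\epsilon<\epsilon/8$. Repeating the argument, we reach a graph with one vertex. There every coloring is good and $\lambda_2=1$, a contradiction.

For the second claim, let $g$ be the indicator of the good colorings. Lemma 7 gives $\|1-g\|^2\le n\eta$, so $\mathcal E(g)=\mathcal E(1-g)\le n^2\eta$. Let $\varphi$ be the projection of $g$ onto a first Dirichlet eigenfunction. The gap gives $\|g-\varphi\|^2\le8n^2\eta/\epsilon$, and so $\|1-\varphi\|\le\xi:=\eta^{1/3}/3$.

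Kill the chain when it is not good. Its density at time $t$ is $q=b\varphi+r$, where $b$ is a scalar and $\|r\|\le\|f_0\|e^{-\epsilon t/8n}$. We may assume $\|r\|\le1$, since otherwise the claim is trivial. The survival probability $p=\mathrm E_\mu q$ lies in $[0,1]$, so $|b|\le3$. Thus
$$\|q-p\|_1\le2\|q-b\|_1\le2(3\xi+\|r\|).$$
The killed runs add at most $1-p$ to the distance. $\square$

**PROOF OF THEOREM 1.** Order the vertices and let $G_i$ be induced by the first $i$. Given a coloring of $G_{i-1}$, give the new vertex a uniformly random available color, aborting if there is none. Then run Glauber dynamics on $G_i$ for $t=\lceil(8n/\epsilon)\ln(8nk/\delta)\rceil$ steps.

Suppose that the input to this stage is exactly uniform. By Lemma 7 the stage aborts with probability at most $\eta$. Conditioned on not aborting, the starting density is at most $2Z(G_i)/Z(G_{i-1})\le2k$. By stationarity of $\mu$ and Lemma 7, the run visits a coloring that is not good with probability at most $2k(t+1)n\eta$.

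Theorem 12 now bounds the error of the stage by $\delta/n$. Markov kernels do not increase distance, so the errors of the stages add. This proves part 1.

The ratio $Z(G_i)/Z(G_{i-1})$ is the expected number of colors available to the new vertex, and it lies in $[1,k]$. Use part 1 with accuracy $\delta/(10nk)$, which only changes $C$. Polynomially many samples then estimate all the ratios to relative error $\delta/(3n)$ with probability $3/4$. This proves part 2.

For part 3, take $t=\lceil(8n/\epsilon)(n\ln k+\ln(3/\delta))\rceil$. Averaged over a uniform start, the first term in Theorem 12 is at most $(t+1)n\eta\le\delta^2/3$. It therefore exceeds $\delta/3$ for at most a $\delta$ fraction of starts. A point mass has $\|f_0\|\le k^{n/2}$, so the other two terms are at most $\delta/3$ each. $\square$

**PROOF OF THEOREM 2.** Here $L\ge\epsilon e^{-1/\epsilon}\Delta$, so (1) holds with $\delta=1/n$ once the constant in Theorem 2 is large enough.

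By time $t_1=\lceil3n\ln n\rceil\ge Tn$, every vertex has been selected, except with probability $n^{-2}$. If the run has not halted, the coloring is then proper. By Lemma 8, it stays good until time $n^4$, except with probability $n^{-2}$.

Apply Theorem 12 conditionally on $X_{t_1}$, using $\|f_0\|\le k^{n/2}$, and average. For large $C$ the total error is at most $1/n$. $\square$

## 4. ESTABLISHING LOCAL UNIFORMITY

We use the following variant of a lemma of Dyer and Frieze [8].

**LEMMA 13.** *Choose $d\le\Delta$ colors independently, each choice giving every color probability at most $p\le1/2$. Let $X$ be the number of colors in a nonempty set $K$ that are never chosen. Then*
$$\mathrm EX\ge|K|e^{-(1+2p)d/|K|},\qquad\Pr(X\le\mathrm EX-r)\le e^{-2r^2/\Delta}.$$

**PROOF.** For $0\le x\le p$ we have $1-x\ge e^{-(1+2p)x}$. Apply this to each color, and then use Jensen's inequality over $K$. The tail bound is the bounded differences inequality. $\square$

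### 4.1 Proof of Lemma 7

We use induction on the number of vertices. The first assertion implies that adding a vertex multiplies $Z$ by at least $L/2$.

Take a uniform coloring of $G'-v$, and let $X$ be the number of colors available to $v$. Thus $\mathrm EX=Z(G')/Z(G'-v)$. Call a neighbor of $v$ *poor* if its list in $G'-v$ has size at most $t=\Delta^{1/8}$.

By induction, a given set $S\subseteq\Gamma(v)$ is entirely poor with probability at most
$$t^{|S|}\frac{Z(G'-v-S)}{Z(G'-v)}\le(2t/L)^{|S|}.$$
Put $s=\lceil\Delta^{3/4}\rceil$. Since $L\ge\sqrt\Delta$, the probability of $s$ or more poor neighbors is at most
$$\left(\frac{2e\Delta t}{sL}\right)^s\le e^{-s}\le\eta/2.$$

Now condition on the colors outside $\Gamma(v)$. As $\Gamma(v)$ is an independent set, this determines the lists of its vertices, whose colors are then independent and uniform on those lists. Suppose that fewer than $s$ are poor, and condition on their colors as well. By Lemma 13, the conditional mean of $X$ is at least
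$$(k-s)\exp\left(-\frac{(1+2/t)d}{k-s}\right)\ge k\exp\left(-\frac dk-\frac12\Delta^{-1/9}\right).$$
Here we used $\Delta/k\le\ln(2\Delta)$. Multiplying by $1-e^{-s}$ proves the first assertion.

This conditional mean is also at least $(1-\theta/2)L$. Lemma 13 and (1) give
$$\Pr(X<(1-\theta)L)\le\eta/2+e^{-\theta^2L^2/2\Delta}\le\eta.$$
Passing to a uniform coloring of $G'$ reweights by $X/\mathrm EX$. This factor is less than one on the event in question. $\square$

### 4.2 Proof of Lemma 8

Put $c=\frac12\epsilon e^{-2/\epsilon}$, and let $\tau$ be the first time at which some list is smaller than $c\Delta$. Choose an integer $T$ large and $\xi>0$ small, in terms of $\epsilon$. In this proof, *negligible* means $e^{-\Omega_\epsilon(\Delta)}$.

Fix $v$ and $t\le n^4$. Consider the window $(t_0,t]$, where $t_0=\max(0,t-Tn)$. Let $U$ be the set of neighbors of $v$ selected in the window. Outside a negligible event, the sequence of selected vertices has these properties:

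1. If $t\ge Tn$, then $|\Gamma(v)\setminus U|\le2e^{-T}\Delta$.
2. For each $u\in\Gamma(v)$, the window contains at most $2T\Delta$ updates in $\Gamma(u)$.
3. The window contains at most $J=\lceil\xi^2\Delta/(2\ln\Delta)\rceil$ updates of $v$.

The first two are Chernoff bounds, using negative association [7] for the first. The third fails with probability at most $T^J/J!$. Fix such a sequence.

For $u\in U$, let $c_u$ be the color chosen at its last update in the window. Let $A_u$ be the set of colors that were available at that update and are not chosen by a neighbor of $u$ during the rest of the window.

We first show that $A_u$ is large unless $\tau<t$. Follow the number $R$ of surviving colors, which starts at $c\Delta$ or more. Stop at time $\tau$, or when $R<R_0:=c\Delta e^{-4T/c-1}$. An update of a neighbor decreases $R$ by one with probability at most $R/(c\Delta)$. The resulting increment of $-\ln R$ is at most $2/R_0$, and its conditional mean is at most $2/(c\Delta)$. By property 2 and Azuma's inequality, the event that $\tau\ge t$ and some $|A_u|<R_0$ is negligible.

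For a run that has not halted, condition on the *record*: the coloring $X_{t_0}$ and all choices in the window other than the $c_u$. The record determines each $A_u$.

The probability of a run is the product of the reciprocals of the list sizes at its steps. Since the girth is at least five, each vertex other than $v$ has at most one neighbor in $U$, and vertices of $U$ have none. The conditional law of $(c_u)_{u\in U}$ is therefore supported on $\prod_uA_u$ and proportional to
$$\psi\big((c_u)_{u\in U}\big)\prod_{u\in U}w_u(c_u).$$
Here $\psi\in[k^{-J},1]$ collects the updates of $v$. The factor $w_u$ collects the updates in $\Gamma(u)\setminus\{v\}$ that follow the last update of $u$.

We need only consider records that are consistent with $\tau\ge t$ and have all $|A_u|\ge R_0$. For such a record, each list size in $w_u$ is at least $c\Delta-1$, and it varies by at most one with $c_u$. So $w_u$ varies on $A_u$ by a factor of at most $e^{3T/c}$. After normalization it gives each color probability at most $p=e^{3T/c}/R_0=O_\epsilon(1/\Delta)$.

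The conditional law is at most $k^J\le e^{\xi^2\Delta}$ times the product of these normalized laws. Let $K$ be the set of colors absent from $\Gamma(v)\setminus U$. By Lemma 13, except with conditional probability $e^{-\xi^2\Delta}$,
$$\ell_v(X_t)\ge|K|e^{-(1+2p)\Delta/|K|}-\xi\Delta.$$

If $t<Tn$, then $K$ contains the initial list of $v$. So $|K|\ge\epsilon\Delta$, and the bound is at least $c\Delta$. If $t\ge Tn$, then $|K|\ge k-2e^{-T}\Delta$, and the bound is at least $(1-\theta)L\ge c\Delta$.

A union bound over $v$ and $t$ shows that, with probability at least $1-n^{-2}$, we have $\tau>n^4$ and all the asserted bounds hold. $\square$

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 9

If $u\ne v$ are not adjacent, then the projections $D_u$ and $D_v$ commute, so $\langle D_uf,D_vf\rangle\ge0$. Hence
$$\|Hf\|^2\ge\mathcal E(f)+\sum_{u\sim v}\langle D_uf,D_vf\rangle,\tag{4}$$
where the sum is over ordered adjacent pairs.

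For a color $c$ available at $u$, define
$$y_u(\sigma,c)=\frac{(D_uf)(\sigma^{u\to c})}{\ell_u(\sigma)},$$
where $\sigma^{u\to c}$ is $\sigma$ with $u$ recolored $c$. For other colors put $y_u(\sigma,c)=0$. We claim that for every edge $uv$,
$$\langle D_uf,D_vf\rangle\ge\mathrm E_\mu\sum_cy_uy_v-\frac9{\ell^2}\left(\|D_uf\|^2+\|D_vf\|^2\right).\tag{5}$$

To prove this, fix all other colors. The pair of colors at $(u,v)$ is then uniform on $\{(i,j)\in A\times B:i\ne j\}$, for some sets $A,B$ of sizes $a,b$. Put $m=\min(a,b)$ and $K=A\cap B$. If $m<\ell$, then $f$ vanishes on all these colorings, and so does every term of (5). Assume therefore that $m\ge\ell\ge4$.

Write $F=D_uf$ and $F'=D_vf$, extended by zero to the pairs $(c,c)$. Then $\sum_iF(i,j)=0$ and $\sum_jF'(i,j)=0$. Define
$$S=\sum F^2,\quad S'=\sum F'^2,\quad g(i)=\frac1b\sum_jF(i,j),\quad h(j)=\frac1a\sum_iF'(i,j).$$
Below, $|\cdot|$ and dot products are Euclidean on $K$. By Cauchy–Schwarz, $|g|^2\le S/m$ and $|h|^2\le S'/m$.

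*The left side of (5).* For $i\ne j$ we have $F-F'=P_vf-P_uf$, which has the form $p(i)-q(j)$. Put $e=p-q$ on $K$ and $e=0$ elsewhere. Let $\bar p$ and $\bar q$ be the averages over $A$ and $B$. Summing over rows and over columns gives
$$g(i)=p(i)-\bar q-e(i)/b,\qquad-h(j)=\bar p-q(j)-e(j)/a.$$
Since $\sum_ig(i)=0$, we also have $\bar p-\bar q=\sum_ce(c)/(ab)$. Thus, on $K$,
$$g-h=(I-M)e,\qquad M=\Big(\frac1a+\frac1b\Big)I-\frac1{ab}\mathbf 1\mathbf 1^{\mathsf T}.$$
The matrix $M$ has norm at most $2/m\le1/2$, so $|e|\le2(|g|+|h|)$.

The row identity gives
$$\sum FF'=S-b\sum_{i\in A}g(i)p(i)=S-b\sum_{i\in A}g(i)^2-g\cdot e.$$
A row indexed by $i\in K$ has at most $b-1$ nonzero entries. Cauchy–Schwarz in each row therefore gives $S\ge b\sum_{i\in A}g(i)^2+|g|^2$. Hence
$$\sum FF'\ge g\cdot(g-e)=g\cdot h-g\cdot Me\ge g\cdot h-\frac4{m^2}\big(S+\sqrt{SS'}\big).\tag{6}$$

*The right side of (5).* At the pair $(i,j)$,
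$$y_u(c)=\frac{F(c,j)}{a-\mathbf 1\{j\in K\}},\qquad y_v(c)=\frac{F'(i,c)}{b-\mathbf 1\{i\in K\}}.$$
Summing over all of $A\times B$ and then removing the diagonal gives
$$\sum_{i\ne j}\sum_cy_uy_v=(g+g')\cdot(h+h')-\sum_{c,c'\in K}\frac{F(c,c')F'(c',c)}{(a-1)(b-1)},$$
where
$$g'(c)=\frac{\sum_{j\in K}F(c,j)}{b(a-1)},\qquad h'(c)=\frac{\sum_{i\in K}F'(i,c)}{a(b-1)}.$$
We have $|g'|^2\le S/(m(m-1)^2)$, and likewise for $h'$. Since $m\ge4$, the sum is at most $g\cdot h+5\sqrt{SS'}/m^2$. Together with (6), this proves (5) after averaging.

Now fix $\sigma$ and $c$, and apply the eigenvalue bound to the vector $(y_u(\sigma,c))_u$:
$$\sum_{u\sim v}y_uy_v\ge-\rho\sum_uy_u^2.$$
Because $f$ is supported on good colorings, $y_u$ vanishes when $\ell_u<\ell$. So $\mathrm E_\mu\sum_cy_u^2\le\|D_uf\|^2/\ell$. Substituting in (4) and (5),
$$\|Hf\|^2\ge\Big(1-\frac\rho\ell-\frac{18\Delta}{\ell^2}\Big)\mathcal E(f).$$
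By (2), $\rho/\ell\le1-3\epsilon/8$. By (1), $18\Delta/\ell^2\le\epsilon/8$. $\square$

### 5.2 Proof of Lemma 10

We first show that any function $h$ supported on good colorings with $\ell_v<(1-\theta)L$ satisfies
$$\mathcal E(h)\ge\tfrac34\|h\|^2.\tag{7}$$

Condition on the colors outside $\Gamma(v)$. The remaining colors are independent and uniform on their lists. If $h$ is not identically zero under this conditioning, then all these lists have size at least $\ell$.

By Lemma 13, $\ell_v$ then has conditional mean at least $(1-\theta/2)L$, and the support of $h$ has conditional probability at most $1/4$. The conditional variance of $h$ is thus at least $3/4$ of its conditional second moment. The Efron–Stein inequality gives (7).

Put $m(x)=\|f\mathbf 1\{\ell_v\le x\}\|^2$, and suppose that $x+3\sqrt\Delta\le(1-\theta)L$. Let $\chi$ be the function of $\ell_v$ that equals one up to $x$, equals zero from $x+2\sqrt\Delta$ on, and is linear in between.

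Let $\lambda\le1/2$ be the eigenvalue of $f$. Since $\chi^2f$ is supported on good colorings, $\langle\chi^2f,Hf\rangle=\lambda\|\chi f\|^2$. By (3),
$$\mathcal E(\chi f)-\lambda\|\chi f\|^2=\frac1{Z(G')}\sum_{\{\sigma,\sigma'\}}\frac{(\chi(\sigma)-\chi(\sigma'))^2f(\sigma)f(\sigma')}{\ell_u(\sigma)},$$
where $u$ is the vertex at which $\sigma$ and $\sigma'$ differ.

A term can be nonzero only if $u\in\Gamma(v)$ and both colorings have $\ell_v\le x+3\sqrt\Delta$. Its squared difference is at most $1/(4\Delta)$. Using $2f(\sigma)f(\sigma')\le f(\sigma)^2+f(\sigma')^2$, we bound the right side by $m(x+3\sqrt\Delta)/8$.

By (7), the left side is at least $\|\chi f\|^2/4\ge m(x)/4$. Therefore
$$m(x)\le\tfrac12\,m(x+3\sqrt\Delta).$$
Starting from $x=\ell+1$, we can apply this at least $\theta L/(2\sqrt\Delta)$ times. By (1), it follows that $m(\ell+1)\le\eta$. $\square$

### 5.3 Proof of Lemma 11

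In this proof $|\cdot|$ is the norm for counting measure, and $\mathcal D(f)$ is the sum of $(f(\sigma)-f(\sigma'))^2$ over the pairs in (3). Thus $\mathcal D/k\le Z\mathcal E\le\mathcal D$.

Let $\lambda=\lambda_2(G')$, and let $f$ lie in the span of the first two Dirichlet eigenfunctions. Then $|D_vf|^2\le\lambda|f|^2$ and $\mathcal D(f)\le k\lambda|f|^2$.

For a coloring $\sigma$ of $G'-v$, let $\bar f(\sigma)$ be the average of $f$ over the extensions of $\sigma$, or zero if there are none. Deleting a vertex does not shrink lists, so $\bar f$ is supported on good colorings of $G'-v$. Also,
$$|\bar f|^2\ge|P_vf|^2/k\ge|f|^2/(2k).$$
In particular, $f\mapsto\bar f$ is injective on this span.

Let $\sigma,\sigma'$ differ at one vertex, with $\bar f$ nonzero on at least one of them. That one leaves at least $\ell\ge2$ colors for $v$, so some color $c$ extends both. Then
$$\bar f(\sigma)-\bar f(\sigma')=-D_vf(\sigma,c)+\big(f(\sigma,c)-f(\sigma',c)\big)+D_vf(\sigma',c).$$
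Each coloring belongs to at most $nk$ pairs. Squaring and summing gives
$$\mathcal D(\bar f)\le3nk|D_vf|^2+3\mathcal D(f)\le6nk\lambda|f|^2.$$
The Rayleigh quotient is therefore at most $12nk^2\lambda$ on a two-dimensional space of functions supported on good colorings. The min-max principle completes the proof. $\square$

## 6. HARDNESS BELOW THE THRESHOLD

We prove Theorem 3. Zuckerman [22] showed that, for every fixed $c>0$, it is NP-hard to approximate the independence number of an $f$-vertex graph within a factor $f^{1-c}$. It is consequently NP-hard to distinguish graphs $F$ with an independent set of size $S=\lceil\sqrt f\rceil$ from those with none larger than $f^{1/4}$.

We embed many copies of $F$ in a random graph. The parameters make it profitable for a color to concentrate on a large independent set of $F$, but not on a small one. Asymptotic notation refers to $f\to\infty$.

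### 6.1 The construction

Fix $\beta'$ with $\gamma<\beta'<\min(\beta,1/2)$. Let $\Delta=f^B$, where $B=\lceil10/(\beta'-\gamma)\rceil$, and take $k$ as in the theorem. Put
$$\alpha=\lceil\beta'\ln\Delta\rceil,\quad d=\alpha k,\quad s=\frac Sf,\quad r=\Big\lfloor\frac{se^\alpha}{200\alpha}\Big\rfloor,\quad u=\frac1r,\quad\Lambda=(\alpha f)^2.$$
Then
$$200\alpha e^{-\alpha}\le su\le400\alpha e^{-\alpha},\qquad\alpha\Lambda u=o(s),\qquad d\Lambda u=o(\Delta^{1-\gamma}).\tag{8}$$

The vertex set consists of $r$ *groups*. Each group has $f$ *blocks*, indexed by $V(F)$, and each block has $N=\Delta^{10}$ vertices. Thus $n=rfN\le\Delta^{12}$, and a block contains a fraction $w=u/f$ of the vertices.

Form $G_0$ by including edges independently:

- Join vertices in different groups with probability $d/n$.
- Join vertices in the same group with probability $\Lambda d/n$ if their blocks are adjacent in $F$, and never otherwise.

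Obtain $G$ by choosing one vertex on each cycle of length three or four and deleting all edges at the chosen vertices.

With probability $1-o(1)$, the following statements hold. All degrees are at most $(1+o(1))d\le\Delta$. The expected number of short cycles is $O((\Lambda d)^4)=O(\Delta^5)$, so at most $b=\Delta^7$ edges are deleted.

The expected adjacency matrix of $G_0$ is $d/n$ times the all-ones matrix, plus a block-diagonal matrix of norm at most $du+d\Lambda u$. The matrix Bernstein inequality [21] bounds the deviation from this expectation by $O(\sqrt{\Delta\ln n})$. By (8), the least eigenvalue of $G_0$ is at least $-\Delta^{1-\gamma}$. Isolating vertices preserves this bound. So $G$ satisfies the conditions of Theorem 3.

### 6.2 A large independent set gives many colorings

**LEMMA 14.** *If $F$ has an independent set of size $S$, then with probability $1-o(1)$,*
$$n^{-1}\ln Z(G)\ge\ln k-\alpha/2+s.$$

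**PROOF.** In each group, take the blocks indexed by this set. They span no edge within the group, so we may color them arbitrarily using
$$h=\lfloor ksu/\alpha\rfloor\ge100ke^{-\alpha}$$
colors reserved for that group. Over all groups this colors $sn$ vertices and leaves $k'\ge k(1-s/\alpha)$ colors.

With probability $1-o(1)$, the other vertices span
$$m'\le\tfrac12dn\big((1-s)^2+\Lambda u\big)+n$$
edges. Their induced graph satisfies (1) with $\delta=1/2$, with $k'$ colors and degree bound $(1+o(1))d$. Indeed, the relevant value of $L$ is $\Delta^{1-\beta'-o(1)}$, and $\beta'<1/2$.

Apply Lemma 7 one vertex at a time. Since $\Delta^{-1/9}=o(s)$,
$$n^{-1}\ln Z(G)\ge s\ln h+(1-s)\ln k'-\frac{m'}{nk'}-o(s).$$
We have $\ln k'\ge\ln k-s$. As $\alpha s\le1$,
$$\frac{m'}{nk'}\le\frac\alpha2\,\frac{(1-s)^2}{1-s/\alpha}+o(s)\le\frac\alpha2-\alpha s+2s.$$
The lower bound is therefore at least $\ln k-\alpha/2+(\ln100-3-o(1))s$, which suffices. $\square$

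### 6.3 Few colorings conceal every large independent set

Fix an assignment of colors and a color $c$. Let $t_{gi}$ be $k/n$ times the number of vertices of color $c$ in block $i$ of group $g$. Put $t_g=\sum_it_{gi}$ and $t=\sum_gt_g$. The average of $t$ over the colors is one.

Define $J_g=\{i:t_{gi}\ge t_g/(\alpha f)\}$. Call the assignment *revealing* if, for some $c$ and $g$, the set $J_g$ is independent in $F$ and has more than $f^{1/4}$ elements. This can be checked in polynomial time.

**LEMMA 32 of [13] and its girth requirement are not needed below; we use only the first moment.**

**LEMMA 15.** *For every $F$, with probability $1-o(1)$, the number of proper colorings of $G$ that are not revealing is at most $\exp(n(\ln k-\alpha/2+s/2))$.*

**PROOF.** Let $\phi(z)=z\ln z-z+1$, which is convex and nonnegative. For each color define
$$E_g=\sum_iw\,\phi(t_{gi}/w),\qquad Q_g=\sum_{i\sim j}t_{gi}t_{gj},$$
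where the second sum is over ordered adjacent pairs in $F$.

The number of assignments with prescribed color counts in all blocks is at most
$$\exp\Big(n\ln k-n\operatorname{avg}_c\sum_gE_g\Big).$$
For each such assignment, the expected number of monochromatic edges in $G_0$ is
$$M=\frac{n\alpha}2\operatorname{avg}_c\Big(t^2-\sum_gt_g^2+\Lambda\sum_gQ_g\Big)\le n\Delta.$$

When at most $b$ edges are deleted, a proper coloring of $G$ has at most $b$ monochromatic edges in $G_0$. For $0<z<1$, that event has probability at most $z^{-b}e^{-(1-z)M}$. Taking $z=1/(n\Delta)$ gives $e^{-M+o(sn)}$.

There are at most $(N+1)^{krf}=e^{o(sn)}$ choices of block counts. Also, $\operatorname{avg}_ct^2=1+\operatorname{avg}_c(t-1)^2$. By Markov's inequality and (8), it suffices to prove that every color in a non-revealing assignment satisfies
$$\frac\alpha2(t-1)^2+\sum_g\Big(E_g+\frac\alpha2(\Lambda Q_g-t_g^2)\Big)\ge-30\alpha u.\tag{9}$$

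We divide the groups into four types.

1. Suppose that $t_g\le e^2u$. Such groups together contribute at least $-\frac\alpha2re^4u^2\ge-30\alpha u$.

2. Suppose that $e^2u<t_g\le1/\alpha$. By convexity, $E_g\ge u\phi(t_g/u)\ge t_g\ge\alpha t_g^2$. The contribution is nonnegative.

3. Suppose that $t_g>1/\alpha$ and $J_g$ spans an edge. Then $\Lambda Q_g\ge t_g^2$, and again the contribution is nonnegative.

4. Otherwise $t_g>1/\alpha$, the set $J_g$ is independent, and $|J_g|\le f^{1/4}$. Its mass $x=\sum_{i\in J_g}t_{gi}$ is at least $(1-1/\alpha)t_g\ge1/(2\alpha)$. By (8), $|J_g|w\le400\alpha f^{-1/4}e^{-\alpha}$. Since $\alpha=O(\ln f)$, convexity gives
$$E_g\ge x\Big(\ln\frac{x}{|J_g|w}-1\Big)\ge x(\alpha+2)\ge\alpha t_g.$$

Let $y\le t$ be the sum of $t_g$ over groups of the fourth type. These groups and the first term of (9) together contribute at least
$$\frac\alpha2\big((t-1)^2+2y-y^2\big)=\frac\alpha2\big((t-1)^2+1-(y-1)^2\big)\ge0.$$
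The last inequality uses $0\le y\le t$. This proves (9). $\square$

**PROOF OF THEOREM 3.** Suppose that $F$ has an independent set of size $S$. By Lemmas 14 and 15, with probability $1-o(1)$, all but an $e^{-sn/2}$ fraction of the colorings of $G$ are revealing. A sampler with error at most $1/2$ then returns a revealing coloring with probability at least $1/2-o(1)$.

If $F$ has no independent set larger than $f^{1/4}$, then no coloring is revealing. The sampler thus distinguishes the two cases with one-sided error, giving $\mathrm{NP}=\mathrm{RP}$.

The same two lemmas separate the values of $\ln Z(G)$ in the two cases by $sn/2$, which exceeds $2n^{0.9}$. An estimate within a factor $\exp(n^{0.9})$ would therefore put NP in BPP, which again implies $\mathrm{NP}=\mathrm{RP}$. $\square$
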